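# Mixing from Noise: Advection on Metric Graphs under Rapid Flow Reversal

Claude

*Autonomous unpublished manuscript*

*A Limit That Does Not Depend on the Coupling Condition*

## Abstract

Advection on a metric graph needs a coupling condition that says how each node distributes its inflow. Message passing solvers use perfect mixing, and for a given flow other choices lead to other solutions. We show that this choice disappears when the flow reverses rapidly and at random. If the cumulative flows converge to a Brownian motion, every bounded, non-anticipating coupling that conserves mass has the same limit, provided a rank condition holds at each node. The rank condition is necessary. In the limit the nodes are perfectly mixed and the mean concentration solves the heat equation with Kirchhoff conditions. The spatial variance decays exponentially, even if no approximation loses any. For perfect mixing under piecewise constant Gaussian flows with time step $\varepsilon$, the concentration and the node time series converge strongly, with worst-case root mean square error $\varepsilon^{1/4+o(1)}$.

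## 1 Introduction

Transport through a pipe network is described by advection along the edges and a coupling condition at the nodes. Conservation of mass does not determine that condition, since a node with two outflows can divide the substance between them in many ways. The standard choice is perfect mixing. Strotherm et al. (2026) turn it into the aggregation weights of a message passing operator, MeGA-MP. Their message function has a separate branch, the *self-loop*, for fluid that leaves a node and returns to it after the flow reverses. They leave noisy flow fields to future work.

This suggests a question. *What does the operator compute when the flow reverses so often that nearly every message is a self-loop, and do the aggregation weights still matter?*

One might expect the weights to matter more, because the same fluid meets the same node many times. We prove that they drop out. What replaces them is the Kirchhoff condition, which is normally associated with diffusion.

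**Contributions.** We prove three results.

1. All bounded, non-anticipating, mass-conserving couplings converge to one stochastic transport equation if and only if a rank condition holds at every node (Theorem 3.3). The couplings may be nonlinear or random and may have memory.
2. Over any fixed time, the limit loses a fixed fraction of its spatial variance, uniformly in the initial data (Theorem 3.4).
3. For perfect mixing, we obtain strong convergence, including the node time series, with the optimal exponent (Theorem 3.6).

**Related Work.** Roggensack (2015) proves well-posedness for time-dependent transport on networks with a prescribed mixing condition. The influence of the mixing rule in steady flows is studied by Kang et al. (2015) and Sherman et al. (2019).

Our limit is a graph version of the model of Kraichnan (1968). Its solution operator is the adjoint of a statistical solution in the sense of Le Jan and Raimond (2002), so its existence is not new. The closest work is that of Hajri and Raimond (2016), who construct stochastic flows on metric graphs from independent edge noises and prescribed node weights. Using the theorem of Tsirelson (1997), they show that the noise does not determine a particle's path at nodes of degree at least three. Hajri and Arnaudon (2016) quantify this splitting on a star.

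These works start from the node condition, and independent edge noises are never incompressible. We derive the node condition from incompressibility and conservation of mass. We know of no earlier theorem showing that network advection converges to such a flow, even for perfect mixing.

Several tools are adapted from elsewhere. Negative Sobolev norms are used for transport noise by Coghi and Maurelli (2023), and two-point functions are used to prove variance decay by Rowan (2024). Deducing local equilibrium from finite dissipation follows Guo et al. (1988).

## 2 Background

**Advection on Metric Graphs.** Let $\Gamma$ be a finite connected metric graph with nodes $V$, oriented edges $E$, lengths $l_e$ and capacities $\alpha_e>0$. We assume that all nodes have degree at least three. An edge ending in a leaf carries no incompressible flow, and a node of degree two can be erased.

The measure $\mu$ equals $\alpha_e\,dz$ on $e$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$. We write $h\sim v$ for the half-edges at $v$. On a half-edge, $z$ is the distance from $v$, and signed quantities are measured away from $v$. Let $U_\rho(v)$ be the ball of radius $\rho$ around $v$, let $U_\rho=\bigcup_vU_\rho(v)$, and put $\ell=\min_e l_e/10$.

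A *flow field* consists of locally integrable velocities $\nu_e(t)$ with $\sum_{h\sim v}\alpha_h\nu_h=0$ at every node. Its displacements are $\zeta_e(t)=\int_0^t\nu_e$.

**Definition 2.1 (Conservative solution).** A bounded, weakly continuous function $t\mapsto c(t)\in L^\infty(\Gamma)$ is a *conservative solution* if, for every Lipschitz function $\varphi$ on $\Gamma$,

$$\langle c(t),\varphi\rangle=\langle c(0),\varphi\rangle+\int_0^t\langle c(s),\nu(s)\varphi'\rangle\,ds. \tag{1}$$

This expresses advection on the edges and conservation of mass at the nodes. It contains no mixing rule.

Call $\varphi$ *flat* if it is smooth on the edges and constant on each $U_\rho(v)$ for some $\rho>0$. Testing (1) with a moving translate of such a $\varphi$ gives

$$\langle c(t),\varphi\rangle=\big\langle c(s),\varphi(\cdot+\zeta(t)-\zeta(s))\big\rangle
\quad\text{if }\max_e\max_{r\in[s,t]}|\zeta_e(t)-\zeta_e(r)|<\rho. \tag{2}$$

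Here $\varphi$ is translated edge by edge and extended by its node values. Taking $\varphi$ supported inside an edge and subdividing $[s,t]$, we get

$$c\big(t,z+\zeta_e(t)-\zeta_e(s)\big)=c(s,z) \tag{3}$$

for almost every $z$ whose characteristic stays in the open edge during $[s,t]$.

**Perfect Mixing.** Let $c_h(t)$ be the concentration arriving at $v$ along $h$. Under perfect mixing, every outflow at $v$ carries

$$c_v(t)=\frac{\sum_{h\sim v,\ \nu_h<0}\alpha_h|\nu_h|\,c_h(t)}{\sum_{h\sim v,\ \nu_h<0}\alpha_h|\nu_h|}.$$

For piecewise constant flows, the method of characteristics gives a conservative solution $c(t)=M_{s,t}c(s)$. The operator $M_{s,t}$ is positive and preserves constants and mass, so it is a contraction of $L^2$. Tracing $c_h(t)$ back to its previous node visit gives the continuous-time operator of Strotherm et al. (2026).

## 3 Method: The White-Noise Limit

### 3.1 Derivation of the Coupling Condition

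We consider random flow fields whose displacements $\zeta^\varepsilon$ converge in law, locally uniformly, to a Brownian motion $W$ with positive variance on every edge. Write $W_e=\sigma_e\,n_e\cdot B$, where $B$ is a standard Brownian motion in $\mathbb R^m$ and the unit vectors $n_e$ span $\mathbb R^m$.

Dividing lengths on $e$ by $\sigma_e$ and multiplying $\alpha_e$ by $\sigma_e$ preserves volumes and flow rates. We may therefore take $\sigma_e=1$. Incompressibility becomes

$$\sum_{h\sim v}\alpha_hn_h=0. \tag{4}$$

**Definition 3.1 (Non-anticipating family).** Let $c^\varepsilon$ be conservative solutions for $\zeta^\varepsilon$, with the same deterministic initial value $c_0$ and a common deterministic bound. They form a *non-anticipating family* if, for all $s<s'$,

$$\sup_{A,A'}|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|\to0\qquad(\varepsilon\to0).$$

Here $A$ ranges over events determined by $(\zeta^\varepsilon,c^\varepsilon)$ on $[0,s]$, and $A'$ over events determined by the increments of $\zeta^\varepsilon$ after $s'$.

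For rapidly decorrelating flows, this covers every conservative rule that uses only the past and keeps concentrations bounded.

**Definition 3.2 (Full excitation).** A node $v$ is *fully excited* if $\sum_{h\sim v}\alpha_h\beta_hn_h=0$ forces the numbers $\beta_h$ to be equal. Equivalently, the vectors $n_h$, $h\sim v$, span a space of dimension $\deg v-1$.

All nodes are fully excited if $\Gamma$ is 2-connected and $W$ is nondegenerate on the space of incompressible flows. Indeed, any two half-edges $h,h'$ at $v$ lie on a simple cycle, and the flow around that cycle gives $\beta_h=\beta_{h'}$.

**Theoretical Guarantees.** Let $\mathcal D$ consist of the continuous functions on $\Gamma$ that are $H^2$ on each edge and satisfy the Kirchhoff condition $\sum_{h\sim v}\alpha_h\varphi_h'(0)=0$. The limit equation is

$$d\langle c,\varphi\rangle=\langle c,n\varphi'\rangle\cdot dB+\tfrac12\langle c,\varphi''\rangle\,dt
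\qquad\text{for all }\varphi\in\mathcal D. \tag{5}$$

Solutions are required to be bounded, weakly continuous, and adapted to a filtration in which $B$ is a Brownian motion.

**Theorem 3.3 (Independence of the coupling condition).**

*(a) Suppose that every node is fully excited. For each $c_0\in L^\infty$, Equation (5) has a unique solution $c$, and $c$ is a function of $B$. Every non-anticipating family satisfies*

$$(\zeta^\varepsilon,c^\varepsilon)\to(W,c)\quad\text{in law in }C\big([0,\infty);\mathbb R^E\times L^2_{\rm weak}\big).$$

*If $\zeta^\varepsilon\to W$ in probability, then $c^\varepsilon\to c$ in probability. For almost every $(t,\omega)$, the limit has the same trace $c_v(t)$ along all half-edges at $v$.*

*(b) If some node is not fully excited, there is a non-anticipating family none of whose limit points solves (5).*

Traces are one-sided Lebesgue values, as in Lemma A.1. Part (a) also holds with boundary nodes (Remark B.1).

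Taking expectations in (5) shows that $\mathbb Ec$ solves the heat equation on $\Gamma$. In the original units, its diffusivities are $\sigma_e^2/2$ and its Kirchhoff weights are $\alpha_h\sigma_h^2$.

The idea of the proof is that the mass near a node has martingale part $-\sum_h\alpha_hc_hn_h\cdot dB$. A node stores no mass, so this term must vanish. Full excitation then makes the traces $c_h$ equal.

### 3.2 Dissipation at the Nodes

Let $\bar c$ be the $\mu$-average of $c_0$.

**Theorem 3.4 (Loss of variance).** *Suppose that every node is fully excited. For each $t>0$ there is $\gamma(t)<1$ such that, for all $c_0\in L^\infty$,*

$$\mathbb E\|c(t)-\bar c\|^2\le\gamma(t)\|c_0-\bar c\|^2.$$

*In particular, the left side decays exponentially in $t$.*

**Remark 3.5 (No mixing is needed).** Let $\Gamma$ be 2-connected. In each time step of length $\varepsilon$, choose an oriented simple cycle uniformly and independently, and push the volume $\sqrt\varepsilon$ around it. No node ever has two inflows, so the concentration is only rearranged and $\|c^\varepsilon(t)\|=\|c_0\|$. By Donsker's theorem, Theorems 3.3 and 3.4 still apply. Hence weak convergence cannot be replaced by strong convergence in Theorem 3.3.

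### 3.3 Strong Convergence of Perfect Mixing

Now let $\zeta^\varepsilon$ be the piecewise linear interpolation of $W$ at the times $k\varepsilon$, and let $c^\varepsilon$ be the perfect mixing solution. Fix $T>0$ and define

$$\operatorname{Err}(\varepsilon,c_0)=\varepsilon\sum_{k\varepsilon\le T}\mathbb E\|c^\varepsilon(k\varepsilon)-c(k\varepsilon)\|^2+\sum_v\mathbb E\int_0^T|c_v^\varepsilon(t)-c_v(t)|^2dt.$$

The second term concerns the node time series, which are the output of message passing.

**Theorem 3.6 (Optimal exponent).** *If every node is fully excited, then*

$$\sup_{\|c_0\|_\infty\le1}\operatorname{Err}(\varepsilon,c_0)=\varepsilon^{1/2+o(1)}\qquad(\varepsilon\to0).$$

**Remark 3.7 (Anticipation).** Non-anticipation cannot be dropped from Theorem 3.3. Let $1/\varepsilon$ be an integer and let $f$ be bounded and nonconstant. The adjoint of $M$ is perfect mixing for the reversed flow. Thus

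$$u^\varepsilon(t)=M_{t,1}^*f-M_{0,t}M_{0,1}^*f$$

is a bounded conservative solution on $[0,1]$ with $u^\varepsilon(0)=0$. Since $M_{0,1}^*$ has the law of $M_{0,1}$, we have $\mathbb E\langle u^\varepsilon(1),f\rangle=\|f\|^2-\mathbb E\|M_{0,1}f\|^2$. By Theorems 3.4 and 3.6 and monotonicity of the norm in time, this stays bounded away from zero.

## 4 Discussion & Conclusion

Under rapid random reversal at fully excited nodes, a conservative message passing operator has a limit that depends only on the geometry and the covariance of the flow. Changing its aggregation weights does not change that limit. Replacing the flow by its mean does: the mean flow is zero and predicts no transport, whereas the limit relaxes exponentially to a constant.

**Limitations.** We treat centered flows with a Brownian limit. Theorems 3.4 and 3.6 concern closed networks. Theorem 3.6 concerns exact characteristics, so it does not include the temporal interpolation error of MeGA-MP. We do not identify the factor $\varepsilon^{o(1)}$.

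**Future Work.** It remains to classify the limits at nodes that are not fully excited. Flows with long memory will need a replacement for our martingale argument.

## A Details on Theoretical Guarantees

### A.1 Traces and Uniqueness

Call a bounded, adapted, weakly continuous process *transported* if it satisfies (3) with $\zeta=W$. Call it *balanced* if it also satisfies (2). By (3) and boundedness, a transported process is continuous in $L^2$, and its square is again transported. The next three lemmas do not use full excitation.

**Lemma A.1 (Traces).** *Let $c$ be transported. On each half-edge $h$ there is a bounded predictable process $c_h$ such that, for almost every $(t,\omega)$,*

$$\lim_{r\to0}\frac1r\int_0^r|c(t,z)-c_h(t)|\,dz=0. \tag{6}$$

**Lemma A.2 (Itô form).** *Let $c$ be balanced, and let $\varphi$ be continuous on $\Gamma$ and $H^2$ on each edge. Then*

$$d\langle c,\varphi\rangle=\langle c,n\varphi'\rangle\cdot dB+\frac12\Big(\langle c,\varphi''\rangle+\sum_h\alpha_hc_h\varphi_h'(0)\Big)dt. \tag{7}$$

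*If $\varphi$ vanishes on $V$, it suffices that $c$ be transported.*

Let $(\varphi_j)_{j\ge0}$ be an orthonormal eigenbasis of $-\frac12\partial_z^2$ on $\mathcal D$, with eigenvalues $0=\lambda_0<\lambda_1\le\cdots$. For $u$ of mean zero, put

$$H(u)=\sum_{j\ge1}\lambda_j^{-1}\langle u,\varphi_j\rangle^2.$$

**Lemma A.3 (Negative norm).** *If $u$ solves (5) and has mean zero, then $\mathbb EH(u(t))$ is nonincreasing.*

### A.2 The Solution Operators

Assume now that all nodes are fully excited. By Theorem 3.3, the solution of (5) is a limit of perfect mixing solutions. Taking this limit on a countable dense set of data and extending by continuity gives random linear operators $K_{s,t}$. We write $K_t=K_{0,t}$.

These operators are positive, preserve constants and mass, contract $L^2$, and are strongly continuous in $t$. The operator $K_{s,t}$ depends only on the increments of $B$ on $[s,t]$, and uniqueness gives $K_t=K_{s,t}K_s$.

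They also inherit *locality* from $M$. Suppose that all displacements from time $s$ stay below $\rho\le\ell$ until time $t$. Then a function that is constant on each $U_\rho(v)$ is simply translated along the edges. A function supported in $U_\rho(v)$ is mapped to one supported in $U_{2\rho}(v)$.

### A.3 A Two-Point Identity

Let $\theta_{hh'}$ be the angle between $n_h$ and $n_{h'}$, for distinct half-edges at a node. Since the node is fully excited and has degree at least three, $0<\theta_{hh'}<\pi$. In particular $\Gamma$ has no loops, and there is $\kappa\in(0,1)$ such that

$$|zn_h-z'n_{h'}|\ge\kappa(z+z')\qquad(z,z'\ge0).$$

For $y,y'\in\Gamma$ with coordinates $z,z'$, define

$$d(y,y')=\begin{cases}|z-z'|&\text{on the same edge},\\ |zn_h-z'n_{h'}|&\text{on distinct half-edges within one }U_\ell(v),\\ \infty&\text{otherwise.}\end{cases}$$

Fix a smooth cutoff $\eta$ that equals $1$ near $0$ and vanishes beyond $\kappa\ell/2$. Let $J$ be the quadratic form on $L^2$ with kernel $G=\eta(d)\log(1/d)$.

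**Lemma A.4 (Two-point identity).** *There is a quadratic form $S$ with bounded kernel such that every solution of (5) satisfies*

$$\mathbb E\int_0^t\sum_vA_vc_v^2\,ds=\mathbb EJ(c(0))-\mathbb EJ(c(t))+\mathbb E\int_0^tS(c(s))\,ds, \tag{8}$$

*where, with the sum taken over ordered pairs of half-edges at $v$,*

$$A_v=\frac12\sum_{h\ne h'}\alpha_h\alpha_{h'}(\pi-\theta_{hh'})\sin\theta_{hh'}>0.$$

Both $J$ and $S$ have square-integrable kernels and are therefore compact. Thus (8) controls the node values by weakly continuous quantities.

## B Proofs

### B.1 Proof of Lemma A.1

Fix $h$ and write $W=W_h$. Let $\mathcal Z$ be the set of $(t,\omega)$ for which no number $c_h(t)$ satisfies (6), and put $c_h=0$ on $\mathcal Z$. Since $c$ is adapted and continuous in $L^2$, both $\mathcal Z$ and $c_h$ are predictable. Let $\Lambda_t$ be the Stieltjes measure on $[0,t]$ of the nondecreasing function $s\mapsto\min_{[s,t]}W$.

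*Step 1: $\Lambda_t(\mathcal Z)=0$.* The measure $\Lambda_t$ is carried by times $s$ with $W_s=\min_{[s,t]}W$. Its image under $s\mapsto W_t-W_s$ is Lebesgue measure on an interval. If $s$ is such a time and $W$ oscillates by less than $\ell$ on $[s,t]$, then (3) gives

$$c(s,z)=c(t,z+W_t-W_s)\quad\text{for almost every }z\in(0,\ell).$$

Hence $s\notin\mathcal Z$ whenever $W_t-W_s$ is a Lebesgue point of $c(t,\cdot)$. So $\Lambda_t(\mathcal Z\cap[a,t])=0$ if $W$ oscillates by less than $\ell$ on $[a,t]$.

For $t'<t$ we have $\Lambda_t\le\Lambda_{t'}$ on $[0,t']$. Dividing $[0,t]$ into finitely many intervals of small oscillation proves the claim.

*Step 2: $\mathcal Z$ is null.* For $a<b\le t$, the variable $\Lambda_t((a,b])=\min_{[b,t]}W-\min_{[a,t]}W$ is independent of the past at time $a$. Its mean is $\sqrt{2/\pi}\,(\sqrt{t-a}-\sqrt{t-b})$. By the monotone class theorem,

$$\mathbb E\int X_s\,\Lambda_t(ds)=\mathbb E\int_0^t\frac{X_s}{\sqrt{2\pi(t-s)}}\,ds$$

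for every predictable $X\ge0$. Take $X=1_{\mathcal Z}$. ∎

### B.2 Proof of Lemma A.2

First let $\varphi$ be flat. On a sufficiently fine partition, (2) and Taylor's formula express the increment of $\langle c,\varphi\rangle$ over $[t_i,t_{i+1}]$ as

$$\langle c(t_i),n\varphi'\rangle\cdot\Delta B+\tfrac12\langle c(t_i),(n\cdot\Delta B)^2\varphi''\rangle+O(|\Delta B|^3).$$

Summing and refining the partition gives (7), with no node terms. If $\varphi$ vanishes near $V$, only (3) is needed.

Next let $\varphi$ be continuous and smooth on each closed edge. Choose a smooth $\chi$ that vanishes near $0$ and equals $1$ on $[1,\infty)$. Near each node, replace $\varphi$ by

$$\varphi_r=\varphi(v)+(\varphi-\varphi(v))\chi(z/r).$$

Then $\varphi_r$ is flat and $\varphi_r\to\varphi$ in $H^1$. On a half-edge $h$, the function $\varphi_r''-\varphi''$ is supported in $[0,r]$, is bounded by $C/r$, and has integral $\varphi_h'(0)$. Lemma A.1 and dominated convergence give (7). The $H^2$ case follows by density. ∎

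### B.3 Proof of Lemma A.3

Itô's formula gives

$$\frac{d}{dt}\mathbb E\langle u,\varphi_j\rangle^2=-2\lambda_j\mathbb E\langle u,\varphi_j\rangle^2+\mathbb E|\langle un,\varphi_j'\rangle|^2.$$

Integrate in time, divide by $\lambda_j$ and sum over $j\ge1$. The first terms contribute $-2\,\mathbb E\int\|u\|^2$. The functions $\varphi_j'/\sqrt{2\lambda_j}$ are orthonormal and $|n|=1$. By Bessel's inequality, the second terms contribute at most $2\,\mathbb E\int\|u\|^2$. ∎

### B.4 Proof of Theorem 3.3

*Step 1: Limit points exist and are balanced.* For flat $\varphi$, Equation (2) bounds $|\langle c^\varepsilon(t)-c^\varepsilon(s),\varphi\rangle|$ by $C_\varphi$ times the oscillation of $\zeta^\varepsilon$ on $[s,t]$. Flat functions are dense in $L^2$, and the $c^\varepsilon$ are uniformly bounded. Hence $(\zeta^\varepsilon,c^\varepsilon)$ is tight.

Let $(W,c)$ be a limit point. By Skorokhod's representation theorem, (2) passes to the limit. By Definition 3.1, the restriction of $(W,c)$ to $[0,s]$ is independent of the increments of $W$ after any $s'>s$. By continuity this also holds for $s'=s$. Thus $B$ is a Brownian motion in the filtration of $(W,c)$, and $c$ is balanced.

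*Step 2: The traces at a node agree.* Fix $v$. Choose a smooth $\chi$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. Let $\varphi_r=\chi(z/r)$ on the half-edges at $v$, and $\varphi_r=0$ elsewhere. Then $Y=\langle c,\varphi_r\rangle$ satisfies $|Y|\le Cr$. By Lemma A.2 and Itô's formula,

$$\mathbb E\int_0^t|\langle c,n\varphi_r'\rangle|^2ds=\mathbb E(Y_t^2-Y_0^2)-\mathbb E\int_0^tY\langle c,\varphi_r''\rangle\,ds.$$

We have $\int\chi'=-1$ and $\int\chi''=0$. Lemma A.1 therefore gives, boundedly and almost everywhere,

$$\langle c,n\varphi_r'\rangle\to-\sum_{h\sim v}\alpha_hc_hn_h,\qquad r\langle c,\varphi_r''\rangle\to0.$$

It follows that $\sum_{h\sim v}\alpha_hc_hn_h=0$ almost everywhere. By full excitation, the $c_h$ have a common value $c_v$. The node terms in (7) then vanish for $\varphi\in\mathcal D$, so $c$ solves (5).

*Step 3: Part (a) holds.* The solutions of Section 3.3 form a non-anticipating family, so (5) has a solution. The difference of two solutions has mean zero and vanishes by Lemma A.3. Since $B$ is a Brownian motion of the filtration, conditioning on $B$ commutes with the integrals in (5). Uniqueness gives $c=\mathbb E[c\mid B]$, so $c=F(W)$ for a measurable map $F$.

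All limit points thus have the law of $(W,F(W))$. If $\zeta^\varepsilon\to W$ in probability, then $(W,c^\varepsilon)\to(W,F(W))$ in law. Approximating $F$ in probability by continuous maps gives $c^\varepsilon\to F(W)$ in probability.

*Step 4: Part (b) holds.* Choose a node $v$ and a nonconstant $\beta$ with $\sum_{h\sim v}\alpha_h\beta_hn_h=0$. Use the flows of Section 3.3. On each $h\sim v$, set $c^\varepsilon(t,z)=\beta_h$ for $z<2\ell+\zeta_h^\varepsilon(t)$, and set $c^\varepsilon=0$ elsewhere. Switch to perfect mixing when some $|\zeta_e^\varepsilon|$ first reaches $\ell$.

Since $\sum_h\alpha_h\beta_h\nu_h^\varepsilon=0$, these are conservative solutions, and they form a non-anticipating family. Every limit point has traces $\beta_h$ on an initial time interval. Take $\varphi\in\mathcal D$ supported near $v$ with $\varphi_h'(0)=\beta_h-\bar\beta$, where $\bar\beta$ is the $\alpha$-weighted mean. On that interval the node sum in (7) equals $\sum_h\alpha_h(\beta_h-\bar\beta)^2>0$. Hence (5) fails. ∎

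**Remark B.1 (Boundary nodes).** Let $V_b$ be a set of nodes, of any degree, at which incompressibility is dropped and entering fluid carries a bounded continuous concentration $g_v(t)$. Require test functions to vanish on $V_b$, and impose the Kirchhoff condition and full excitation only at the other nodes. Part (a) then holds with $\frac12\sum_{v\in V_b}\sum_{h\sim v}\alpha_hg_v\varphi_h'(0)\,dt$ added to (5).

Lemma A.3 applies to differences, using the eigenfunctions that vanish on $V_b$. It remains to identify the trace at $v\in V_b$. If $\zeta_h$ oscillates by less than $\ell$ on $[s,t]$, the fluid at depth $z<\zeta_h(t)-\min_{[s,t]}\zeta_h$ entered during $[s,t]$. Its concentration is within $\operatorname{osc}_{[s,t]}g_v$ of $g_v(t)$. This bound passes to the limit, where the depth is almost surely positive. Letting $s\uparrow t$ gives $c_h(t)=g_v(t)$.

### B.5 Proof of Lemma A.4

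*Step 1: Itô's formula applies to a regularized kernel.* Let $f_r(\rho)=-\frac12\eta(\rho)\log(\rho^2+r^2)$ and $G_r=f_r(d)$. This kernel is a smooth function of $d^2$. It is continuous on $\Gamma^2$ and smooth on each product of closed edges.

At $z=0$ we have $\partial_zd^2=-2z'\,n_h\cdot n_{h'}$, also when $h=h'$. By (4), $G_r$ belongs to $\mathcal D$ in each variable. Its coefficients $g_{ij}$ in the basis $\varphi_i\otimes\varphi_j$ therefore satisfy $\sum(\lambda_i^2+\lambda_j^2)g_{ij}^2<\infty$. So its expansion converges in $L^2$ together with all second derivatives. Applying Itô's formula term by term gives

$$\frac d{dt}\mathbb E\langle c\otimes c,G_r\rangle=\mathbb E\langle c\otimes c,\mathcal LG_r\rangle,\qquad
\mathcal L=\tfrac12\partial_z^2+\tfrac12\partial_{z'}^2+(n\cdot n')\,\partial_z\partial_{z'}.$$

*Step 2: $\mathcal L$ acts as a planar Laplacian.* On a single edge, $\mathcal LG_r=0$. On two half-edges at angle $\theta$, we have $d^2=z^2+z'^2-2zz'\cos\theta$. Differentiation gives

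$$\mathcal Lf(d)=\tfrac12\sin^2\theta\,\big(f''(d)+f'(d)/d\big).$$

Consequently,

$$\mathcal LG_r=-\sin^2\theta\;\eta(d)\frac{r^2}{(d^2+r^2)^2}+S_r.$$

Here $S_r$ collects the terms containing derivatives of $\eta$. As $r\to0$, it converges uniformly to a bounded kernel $S$.

*Step 3: The singular term gives the traces.* The map $(z,z')\mapsto zn_h-z'n_{h'}$ has Jacobian $\sin\theta$ and sends the quadrant onto a wedge of angle $\pi-\theta$. Hence

$$\int_0^\infty\!\!\int_0^\infty\frac{r^2\sin^2\theta}{(d^2+r^2)^2}\,dz\,dz'=\tfrac12(\pi-\theta)\sin\theta.$$

Both marginals of the integrand are bounded by $Cr^2/(z+r)^3$. By (6), the singular term paired with $c\otimes c$ therefore converges to $-\sum_vA_vc_v^2$, boundedly and almost everywhere. Since $G_r\to G$ in $L^2$, Equation (8) follows. ∎

### B.6 Proof of Theorem 3.4

Let $\mathcal A_t=\mathbb EK_t^*K_t$. These operators satisfy $0\le\mathcal A_t\le1$, decrease in $t$, and fix the constants.

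*Step 1: The essential spectrum of $\mathcal A_t$ lies below $1$.* Let $P_r$ be the heat semigroup of $\frac12\partial_z^2$ with zero values on $V$. Put $\psi(s)=\int_0^{t-s}P_r1\,dr$. Then

$$\partial_s\psi+\tfrac12\psi''=-1,\qquad\psi(t)=0,\qquad\|\psi(0)\|_\infty<t.$$

The function $\psi$ is continuous in $H^2$ on the edges and continuously differentiable in $L^2$. We may therefore use it as a time-dependent test function in (7). For bounded $u$ and $c(s)=K_su$, applying this to $c^2$ gives

$$t\langle u,\mathcal A_tu\rangle\le\mathbb E\int_0^t\|c\|^2ds\le\|\psi(0)\|_\infty\|u\|^2+C\,\mathbb E\int_0^t\sum_vA_vc_v^2\,ds.$$

Substitute (8). The resulting inequality extends to all $u\in L^2$. If $u_j\rightharpoonup0$, then $K_su_j\rightharpoonup0$ almost surely. The right side of (8) then tends to zero, by compactness of $J$ and $S$ and dominated convergence. So the essential spectrum is bounded by $\|\psi(0)\|_\infty/t<1$.

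*Step 2: The space $\mathcal N_t=\ker(1-\mathcal A_t)$ consists of constants.* By Step 1 it is finite-dimensional, so it contains only finitely many indicator functions. Since $|K_tu|\le K_t|u|$, it is closed under absolute values. If it contains a nonconstant $u$, it therefore contains a nonconstant indicator

$$1_D=\lim_{j\to\infty}\min\{1,j(u-a)^+\}$$

for a suitable $a$. For $s\le t/2$, put $w=K_s1_D$. By independence,

$$\mu(D)=\mathbb E\langle w,\mathcal A_{t-s}w\rangle\le\mathbb E\|w\|^2\le\mu(D).$$

Thus $w\in\mathcal N_{t-s}\subset\mathcal N_{t/2}$ almost surely. Moreover $0\le w\le1$ and $\|w\|^2=\int w\,d\mu$, so $w$ is an indicator.

The continuous path $s\mapsto K_s1_D$ therefore takes values in a finite set on $[0,t/2]$, and is constant there. Taking expectations shows that $1_D$ is invariant under the heat semigroup of the connected graph $\Gamma$. This is a contradiction.

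By both steps, $\mathcal A_t$ has norm $\gamma(t)<1$ on functions of mean zero. Independence of the increments gives $\gamma(jt)\le\gamma(t)^j$. ∎

### B.7 Proof of Theorem 3.6

Put $R=(\log(1/\varepsilon))^{2/3}$ and $\delta=R\sqrt\varepsilon$. We write $X\lesssim Y$ for $X\le\varepsilon^{-o(1)}Y$, uniformly in $\|c_0\|_\infty\le1$. Thus $C^R\lesssim1$ and $\log(1/\delta)\lesssim1$.

Call time step $k$ *good* if $|B_t-B_{k\varepsilon}|<\delta$ on $[k\varepsilon,(k+1)\varepsilon]$. A step is bad with probability at most $Ce^{-R^2/C}$, which is smaller than every power of $\varepsilon$. All concentrations are bounded, and the sums in Steps 4 and 5 either carry the weight $e^{-k\varepsilon}$ or stop at time $T$. Bad steps therefore contribute less than every power of $\varepsilon$, and we omit them there.

Let $c^k=c^\varepsilon(k\varepsilon)$. On each $U_\delta(v)$, let $a_k$ be $c^k$ minus its mean over that ball. Put $a_k=0$ elsewhere.

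*Step 1: $\sum_{k\ge0}\mathbb E\|a_k\|^2\lesssim1$.* Let $\xi_h$ be the displacement on $h$ during step $k$, and let $Q_v=\sum_{h\sim v}\alpha_h\xi_h^+$. If all $|\xi_h|<\ell$, perfect mixing gives

$$\|c^k\|^2-\|c^{k+1}\|^2=\sum_v\sum_{\substack{h,h'\sim v\\ \xi_h,\xi_{h'}<0}}\frac{\alpha_h\alpha_{h'}\xi_h\xi_{h'}}{2Q_v}\int_0^1\Big|c^k|_h(s|\xi_h|)-c^k|_{h'}(s|\xi_{h'}|)\Big|^2ds.$$

The left side is always nonnegative, and its sum over $k$ is at most $\|c_0\|^2$.

For the rest of this step, measure lengths in units of $\sqrt\varepsilon$. Write $\operatorname{Var}_I(c)=\min_\beta\int_I|c-\beta|^2d\mu$. Let $I_v$ be the set of points at distance between $1$ and $5$ from $v$.

For $h\ne h'$, the pair $(\xi_h,\xi_{h'})$ is a nondegenerate Gaussian vector independent of $c^k$. Restrict to the event that the increment of $B$ is at most a sufficiently large constant. There $Q_v$ is bounded, and the density of the pair on $(-10,-1)^2$ is bounded below. Keep only $s\in[1/2,1]$ and change variables. The conditional mean dissipation is then at least a constant multiple of

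$$\sum_{h\ne h'}\int_1^5\!\!\int_1^5\big|c^k|_h(z)-c^k|_{h'}(z')\big|^2dz\,dz'.$$

This dominates $\operatorname{Var}_{I_v}(c^k)$ up to a constant. Hence $\sum_k\mathbb E\operatorname{Var}_{I_v}(c^k)\le C\|c_0\|^2$.

Now take an interval $I=(i,i+2)$ on $h\sim v$, with an integer $0\le i\le R$. We move it into $I_v$ in $j$ steps without touching a node:

- For $i=0$, take $j=1$ and require $\xi_h\in[1,2]$.
- For $1\le i\le3$, take $j=0$.
- For $i>3$, take $j=i-2$ and require the displacement after $q$ steps to lie within $1$ of $-q$, for every $q\le j$.

These events are independent of $c^k$ and have probability at least $C^{-R}$. By (3),

$$\mathbb E\operatorname{Var}_I(c^k)\le C^R\,\mathbb E\operatorname{Var}_{I_v}(c^{k+j}).$$

Comparing means on overlapping sets bounds $\|a_k\|^2$ by $CR^2$ times the sum of the variances on these intervals and on the sets $I_v$. Summing over $k$ proves the claim.

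*Step 2: The error is created near the nodes.* Define

$$u(t)=K_{k\varepsilon,t}c^k-c(t)\qquad\text{for }k\varepsilon\le t<(k+1)\varepsilon.$$

Then $u$ has mean zero, starts at zero, and solves (5) between grid times. At time $(k+1)\varepsilon$ it jumps from its left limit $w_k$ to $w_k+r_k$, where

$$r_k=(M-K)_{k\varepsilon,(k+1)\varepsilon}\,c^k.$$

On a good step, both operators translate $c^k-a_k$ by the same amount. So $r_k=(M-K)a_k$. By locality, $r_k$ is supported in $U_{2\delta}$ and has zero mass on each $U_{2\delta}(v)$. Also $\|r_k\|\le2\|a_k\|$.

*Step 3: Such jumps change three quadratic forms only slightly.* For $\rho>0$, let $p_\rho$ vanish on $V$ and solve $-\frac12p_\rho''=\rho^{-1}1_{U_\rho}$ on the edges. Then $|p_\rho'|\le4$ and $0\le p_\rho\le4\operatorname{dist}(\cdot,V)$. Put

$$\Pi_\rho(w)=\langle w^2,p_\rho\rangle,\qquad\|w\|_*^2=\int\frac{w^2}{\delta+\operatorname{dist}(\cdot,V)}\,d\mu.$$

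Let $r$ have the support and mass properties of Step 2. We claim that the bilinear forms of $\Phi=\Pi_\rho,H,J$ satisfy, uniformly in $\rho$,

$$|\Phi(w,r)|\lesssim\delta^{3/2}\|r\|\,\|w\|_*. \tag{9}$$

For $\Pi_\rho$, this follows from $p_\rho\le8\delta$ on $U_{2\delta}$.

For $H$, the function $(-\frac12\partial_z^2)^{-1}w$ has Lipschitz constant at most $C\|w\|$. Zero mass then gives $|H(w,r)|\le C\delta\|r\|_{L^1}\|w\|$, and $\|r\|_{L^1}\le C\delta^{1/2}\|r\|$.

For $J$, we show that

$$|\langle G(y,\cdot),r\rangle|\lesssim\frac{\delta^{3/2}\|r\|}{\delta+\operatorname{dist}(y,V)}.$$

For $y\in U_{4\delta}$, use Cauchy–Schwarz and $d\ge|z-z'|$. For other $y$, use zero mass and the fact that $G(y,\cdot)$ has Lipschitz constant at most $C/\operatorname{dist}(y,V)$ on each $U_{2\delta}(v)$. Integrating against $|w|$ and applying Cauchy–Schwarz proves (9).

Taking $w=r$ in (9) also gives $|\Phi(r)|\lesssim\delta\|r\|^2$.

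*Step 4: The estimates close.* Write $[X]=\mathbb E\int_0^\infty e^{-t}X(t)\,dt$ and

$$N^2=\sup_{\rho\ge\delta}\rho^{-1}\big[\|u1_{U_\rho}\|^2\big].$$

This is finite, and $[\|u\|^2]\le CN^2$.

If $t$ lies in a good step $k$ and $\delta\le\rho\le\ell/3$, locality and contraction give $\|w_k1_{U_\rho}\|\le\|u(t)1_{U_{3\rho}}\|$. For larger $\rho$ we use $\|w_k\|\le\|u(t)\|$. A dyadic decomposition of the weight in $\|\cdot\|_*$ now yields

$$\sum_ke^{-k\varepsilon}\mathbb E\|w_k\|_*^2\lesssim N^2/\varepsilon.$$

By Step 1, Equation (9) and Cauchy–Schwarz,

$$\mathcal E:=\sup_\Phi\sum_ke^{-k\varepsilon}\mathbb E|\Phi(w_k+r_k)-\Phi(w_k)|\lesssim\varepsilon^{1/2}+\varepsilon^{1/4}N.$$

Between grid times, apply Lemma A.3, Lemma A.4, and Lemma A.2 for $u^2$ and $p_\rho$. Integrating against $e^{-t}$ and including the jumps gives

$$\begin{aligned}
[H(u)]&\le\mathcal E,\\
\Big[\sum_vA_vu_v^2\Big]&\le[S(u)-J(u)]+\mathcal E,\\
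N^2&\le C\Big[\sum_vu_v^2\Big]+\mathcal E.
\end{aligned}$$

Since $S-J$ is compact, approximation by finitely many eigenfunctions gives $|S(u)-J(u)|\le\vartheta\|u\|^2+C_\vartheta H(u)$ for every $\vartheta>0$. For a sufficiently small fixed $\vartheta$, we obtain

$$N^2+\Big[\sum_vu_v^2\Big]\le C\mathcal E\lesssim\varepsilon^{1/2}+\varepsilon^{1/4}N.$$

Hence the left side is $\lesssim\varepsilon^{1/2}$. Finally, $\|u((k+1)\varepsilon)\|\le\|u(t)\|+\|r_k\|$ for $t$ in step $k$. This bounds the first term of $\operatorname{Err}$.

*Step 5: The node values converge at the same rate.* On a good step, $c^k-a_k$ has the same node values under both evolutions. Thus

$$c_v^\varepsilon(t)-c_v(t)=u_v(t)+(M_{k\varepsilon,t}a_k)_v-(K_{k\varepsilon,t}a_k)_v.$$

Step 4 bounds the first term.

The second term is the concentration of a volume $Q_v$ that leaves $v$ at constant rate. By contraction, its square integrates over the step to at most $\varepsilon\|a_k\|^2/Q_v$. The vectors $n_h$ span at least two dimensions, so $\mathbb E(1/Q_v)\le C\varepsilon^{-1/2}$. Moreover $Q_v$ is independent of $a_k$.

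For the third term, apply (8) over the step. Schur's test gives $|J(a)|\lesssim\delta\|a\|^2$ for $a$ supported in $U_{2\delta}$, and the $S$ term is at most $C\varepsilon\,\mathbb E\|a_k\|^2$.

The last two terms thus contribute $\lesssim\varepsilon^{1/2}\mathbb E\|a_k\|^2$ per step. Step 1 completes the upper bound.

*Step 6: The exponent is optimal.* Fix $\varepsilon$ and choose initial values $c_0^{(j)}$ that take the values $\pm1$ and converge weakly to zero. By (8), the traces of the corresponding solutions $c^{(j)}$ tend to zero in $L^2([0,T]\times\Omega)$.

Let $O_t$ be the set of points whose backward characteristic for $W$ meets no node during $[0,t]$. The process

$$(c^{(j)})^2-1_{O_t}=(c^{(j)})^21_{\Gamma\setminus O_t}$$

is nonnegative and transported, starts at zero, and has traces at most $(c^{(j)}_v)^2$. Apply (7) with $\varphi=z(l_e-z)$. It shows that

$$g_j(t)=\mathbb E\|c^{(j)}(t)\|^2-\mathbb E\mu(O_t)$$

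tends to zero in $L^1(0,T)$. The first term of $g_j$ is nonincreasing, and the second is continuous and independent of $j$. So $g_j(t)\to0$ for every $t\le T$.

Define $O_t^\varepsilon$ in the same way for $\zeta^\varepsilon$. At grid times, $O_t\subset O_t^\varepsilon$, and the perfect mixing solution has modulus one on $O_t^\varepsilon$. Letting $j\to\infty$ gives

$$\sup_{\|c_0\|_\infty\le1}\operatorname{Err}(\varepsilon,c_0)\ge\varepsilon\sum_{k\varepsilon\le T}\mathbb E\mu(O^\varepsilon_{k\varepsilon}\setminus O_{k\varepsilon}).$$

Fix an edge $e$ and a grid time $t\in[\varepsilon,T]$. The set $O_t\cap e$ has length $(l_e-\operatorname{osc}_{[0,t]}W_e)^+$, and the same formula with $\zeta_e^\varepsilon$ holds for $O_t^\varepsilon$. With probability bounded below, the grid values of $W_e$ on $[0,t]$ oscillate by less than $l_e/2$ and have increments of size at most $\delta$.

Given such grid values, a Brownian bridge adjacent to their maximum exceeds that maximum by $\sqrt\varepsilon$ with probability at least $e^{-2(1+R)}$. Removing the event that some step is bad costs less than every power of $\varepsilon$ and ensures $\operatorname{osc}_{[0,t]}W_e<l_e$. Hence

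$$\mathbb E\mu(O_t^\varepsilon\setminus O_t)\ge\varepsilon^{1/2+o(1)},$$

uniformly over these grid times. Summing proves the lower bound. ∎
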